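\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\allowdisplaybreaks[4]
\newcommand{\N}{\mathbb{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Lower bounds for computing the frontier\\ of the closed eBH procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The frontier of the closed eBH procedure gives, for each number of rejections,
  the smallest level that can be reported for it.
  Vovk (2026) computes it from $K$ e-values in time $O(K^2)$
  by maximizing over the rows of a triangular matrix.
  This note establishes two obstacles to doing so in nearly linear time.
  The first is a reduction:
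  an $O(K^{\gamma})$ algorithm for the frontier would compute the min-plus convolution
  of two sequences of length $N$ with entries in $\{0,\dots,N\}$
  in time $O(N^{3\gamma/2}\log N)$.
  Already $\gamma=5/4$ would beat the best algorithms that we know of for that problem.
  The second obstacle is unconditional but concerns a restricted class of methods:
  a list of matrix entries that is chosen from the e-values known to relative accuracy $1/K$,
  and is sure to contain a maximizer in every row,
  has length $\Omega(K^{5/3})$ in the worst case.
  Both results hold for sorted e-values between $2$ and $51$
  and involve only levels close to $0.05$.
\end{abstract}

\section{Introduction}

The closed eBH procedure of Xu et al.\ \cite{Xu},
which strengthens the eBH procedure \cite{WR},
remains valid in a relative sense when its level is chosen after seeing the data.
To make such a choice one needs the \emph{frontier},
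the best level for every size of the rejection set.
Xu et al.\ \cite[Sect.~10]{Xu} handle one level in time $O(K^2\log K)$,
and Vovk \cite{Vovk}, building on \cite{VW},
finds the whole frontier in time $O(K^2)$.
It is natural to hope for much more.
The input and the output have length about $K$,
the problem is governed by one convex sequence,
and the analogous task for Hommel's procedure takes linear time after sorting \cite{MKG}.
We are not aware of any earlier superlinear lower bound, conditional or not,
for the frontier of sorted e-values.

We will see that the frontier can encode \emph{min-plus convolution},
\[
  (f\otimes g)(z):=\min_{x+y=z}\bigl(f(x)+g(y)\bigr),
\]
a standard source of hardness for problems solvable in polynomial time \cite{CMWW,KPS}.
The case of sequences of length $N$ with entries in $\{0,\dots,N\}$
is studied in \cite{CVX,FJX}.
The hypothesis that it needs essentially quadratic time
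has recently been refuted by Alman and Vassilevska Williams \cite{AV}; see also \cite{CIMY}.
However, all exponents that we know of for it exceed $1.9$
(for integer 3SUM, to which it reduces, the exponent in \cite{3SUM} is $1.921$).
As in \cite{HMS}, we therefore assume no hardness hypothesis
and state our reduction as a relation between running times.

Section~\ref{sec:frontier} recalls a formula for the frontier.
In Sect.~\ref{sec:construction} we construct e-values
for which the optimization in that formula has very many near-ties, arranged in addition tables.
Section~\ref{sec:convolution} breaks the near-ties so as to compute min-plus convolutions,
and Sect.~\ref{sec:screening} uses them to bound the number of candidates
that must survive any screening based on approximate e-values.
Section~\ref{sec:conclusion} lists what these results leave open.

We write $\N:=\{1,2,\dots\}$ and $[K]:=\{1,\dots,K\}$.
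An increasing sequence may have ties.
Running times refer to the word RAM with words of logarithmic length.

\section{The frontier}
\label{sec:frontier}

Fix e-values $0<e_1\le\dots\le e_K$,
and let $e_I$ be their average over a nonempty $I\subseteq[K]$.
The \emph{level} of a nonempty rejection set $R\subseteq[K]$
is the least $\alpha\in[0,1]$ such that $\alpha e_I\ge|R\cap I|/|R|$ for all such $I$,
and it is $\infty$ if there is none.
Let $\alpha^*_r$ be the least level of a set of size $r$.
The sequence $(\alpha^*_r)$ is the \emph{frontier},
and $(\min_{r'\ge r}\alpha^*_{r'})$ is the \emph{Pareto frontier}.
The latter tells us the least level
at which the closed eBH procedure makes $r$ or more rejections.

Put $s_k:=e_1+\dots+e_k$ and, for $0\le j<r\le K$,
\begin{equation}\label{eq:beta}
  e_{r,j}:=\min_{0\le i\le K-r}\frac{s_i+s_{K-j}-s_{K-r}}{i+r-j},
  \qquad
  \beta_r:=\max_{0\le j<r}\frac{r-j}{r\,e_{r,j}}.
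\end{equation}
The only result we need from \cite[Sect.~4]{Vovk} is that
$\alpha^*_r=\beta_r$ if $\beta_r\le1$, and $\alpha^*_r=\infty$ otherwise.
The algorithm given there evaluates every $e_{r,j}$ in constant amortized time.

It will be convenient to use the indices $t:=K-r$ and $u:=K-j$.
Then $\beta_r=1/(r\lambda_t)$, where
\begin{equation}\label{eq:lambda}
  \lambda_t:=\min_{0\le i\le t<u\le K}\rho_t(i,u),
  \qquad
  \rho_t(i,u):=\frac{s_i+s_u-s_t}{(u-t)(u-t+i)}.
\end{equation}
The denominator is at most $K^2$.
For $\mu>0$, the difference $\rho_t(i,u)-\mu$ has the sign of
\[
  H_{t,\mu}(i,u):=s_i+s_u-s_t-\mu(u-t)(u-t+i).
\]

We will specify $s_k$ at some indices, called \emph{nodes} and including $0$ and $K$,
and interpolate linearly between consecutive nodes.
The nodes \emph{enclosing} an index $k$ are the largest node that is $\le k$
and the smallest node that is $\ge k$.

\begin{lemma}\label{lem:nodes}
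  Let $t<K$ be a node and $\mu>0$.
  If $H_{t,\mu}(i,u)<0$, where $i\le t<u$,
  then $H_{t,\mu}(i',u')<0$ for some nodes $i'\le t<u'$ enclosing $i$ and $u$, respectively.
  The minimum in \eqref{eq:lambda} is attained at a pair of nodes.
\end{lemma}

\begin{proof}
  Between consecutive nodes, $H_{t,\mu}$ is affine in $i$ and concave in $u$.
  We can therefore move $i$, and then $u$, to an enclosing node without increasing it.
  Since $t$ is a node, we arrive at $i'\le t\le u'$,
  and $u'\ne t$ because $H_{t,\mu}(i',t)=s_{i'}\ge0$.
  For the last statement, let $\mu$ be the minimum of $\rho_t$ over the pairs of nodes.
\end{proof}

\section{E-values with many near-ties}
\label{sec:construction}

Our aim is to make $H_{t,\mu}(i,u)$ behave like a multiple of $(x+y-z)^2$,
where $x$, $y$, and $z$ are local coordinates for $i$, $u$, and $t$.
We achieve this in short blocks,
and then arrange many such blocks so that they do not interact.

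The construction uses two absolute constants,
a large integer $G$ and a much larger integer $\Lambda$.
The constants in the $O$ notation of this section do not depend on them,
provided $\delta:=G/\Lambda$ is small enough.
Thus we may first take $G$ as large as required and then $\delta$ as small as required.

Let $n,J,L\in\N$ satisfy $L\ge\Lambda Jn$, and set
\[
  K:=12L,
  \qquad
  \tau_h:=L+Gnh,\quad h\in[J].
\]
Notice that $L\le\tau_h\le(1+\delta)L$ and $Gn\le\delta L$.
Throughout, $x$ and $y$ range over $\{0,\dots,n-1\}$, and $z$ over $\{0,\dots,2n-2\}$.
Define
\begin{align*}
  A_{\tau}(x)&:=3\tau^3-3\tau^2x+\tfrac12\tau x^2+\tfrac23x^3,\\
  B_{\tau}(y)&:=21\tau^3+9\tau^2y+\tfrac32\tau y^2+\tfrac23y^3,\\
  C_{\tau}(z)&:=6\tau^3+18\tau^2z+3\tau z^2+\tfrac{197}{12}z^3.
\end{align*}
Call a finite sequence \emph{tame} if its terms are at most $nL$ in absolute value,
its first differences are at most $L$ in absolute value,
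and its second differences are at least $-L$.
Given tame sequences $\phi_h(x)$, $\psi_h(y)$, and $\chi_h(z)$ for each $h\in[J]$,
we take the following nodes and values:
$s_0:=0$, $s_K:=122L^3$, and
\begin{align*}
  s_{3\tau_h-x}&:=A_{\tau_h}(x)+\phi_h(x)&&\text{(zone 1)},\\
  s_{4\tau_h+4z}&:=L^3+C_{\tau_h}(z)+\chi_h(z)&&\text{(zone 2)},\\
  s_{7\tau_h+y}&:=L^3+B_{\tau_h}(y)+\psi_h(y)&&\text{(zone 3)}.
\end{align*}
The nodes of a zone with a given $h$ form its $h$th \emph{block}.
A \emph{gap} is an interval between consecutive nodes that are not in one block;
every gap has length at least $Gn$.
In the three zones we have, respectively,
\begin{equation}\label{eq:zones}
  (k/L,\,s_k/L^3)=(3,3),\ (4,7),\ (7,22)
  \quad\text{up to $O(\delta)$}.
\end{equation}

After interpolating, we define the e-values by
\begin{equation}\label{eq:e}
  e_k:=\frac{5}{2L^2}(s_k-s_{k-1}),\quad k\in[K].
\end{equation}
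The factor $5/(2L^2)$ only puts them on a familiar scale.
We keep it out of $s_k$, $\rho_t$, $\lambda_t$, and $H_{t,\mu}$,
so that from now on $\beta_r=2L^2/(5r\lambda_{K-r})$.

\begin{lemma}\label{lem:sorted}
  The e-values \eqref{eq:e} are increasing and lie in $[2,51]$.
\end{lemma}

\begin{proof}
  We check that the slope of $s$ does not drop at any node.
  Inside a block this follows from tameness,
  as the second differences of $A_{\tau_h}$, $B_{\tau_h}$, and $C_{\tau_h}$ are at least $L$.

  Associate with zones 1, 2, and 3 the functions
  \[
    \Phi_1(k):=3(k/3)^3,\quad
    \Phi_2(k):=L^3+6(k/4)^3,\quad
    \Phi_3(k):=L^3+21(k/7)^3.
  \]
  Fix a zone, and let $\Phi$ be its function; $\Phi''\ge2L$ throughout the zone.
  At each of its nodes $k$,
  \begin{equation}\label{eq:Phi}
    s_k=\Phi(k)+O(n^2L),
  \end{equation}
  and the slope of $s$ between $k$ and a neighbouring node of the same block
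  is $\Phi'(k)+O(nL)$.
  Over a gap $[k,k']$ within the zone,
  the chord of $\Phi$ has slope between $\Phi'(k)+GnL$ and $\Phi'(k')-GnL$.
  By \eqref{eq:Phi}, the slope of $s$ differs from it by $O(nL)$.
  For large $G$, therefore, $s$ is convex within each zone.

  Finally, consider the slopes of $s$ before zone 1, within zone 1, between zones 1 and 2, and so on.
  By \eqref{eq:zones} and the estimates just made, they are $L^2$ times
  \begin{equation}\label{eq:slopes}
    1,\quad 3,\quad 4,\quad 9/2,\quad 5,\quad 9,\quad 20
    \qquad\text{up to $O(\delta)$}.
  \end{equation}
  For small $\delta$ this proves both statements.
\end{proof}

Let $S$ be the set of sizes $r=K-t$ such that $t$ is a node of zone 2.
For such a node $t=4\tau_h+4z$ and for $r=K-t$, set
\[
  \mu_t:=\tau_h+z+\frac{11z^2}{12\tau_h},
  \qquad
  H_t:=H_{t,\mu_t},
  \qquad
  \alpha_r:=\frac{2L^2}{5r\mu_t}.
\]
The \emph{reference levels} $\alpha_r$ do not depend on the tame sequences,
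and $\beta_r\le\alpha_r$ if and only if $H_t(i,u)\ge0$ for all $i\le t<u$.
The next lemma is the main property of the construction.

\begin{lemma}\label{lem:main}
  Let $t=4\tau+4z$, where $\tau=\tau_h$.
  If $i=3\tau-x$ and $u=7\tau+y$, then
  \[
    H_t(i,u)=T_{\tau}(x,y,z)+\phi_h(x)+\psi_h(y)-\chi_h(z),
  \]
  where
  \begin{gather}
    T_{\tau}(x,y,z):=\frac{\tau d^2}{2}+dq-\frac{11z^2(y-4z)(y-x-4z)}{12\tau},
    \label{eq:T}\\
    d:=x+y-z,
    \qquad
    q:=\tfrac{1}{12}(8x^2-8xy+8y^2+8xz-4yz-7z^2).
    \notag
  \end{gather}
  For every pair of nodes $i\le t<u$ not of this form, $H_t(i,u)\ge L$.
\end{lemma}

\begin{proof}
  The first statement is an algebraic identity, checked in Appendix~\ref{app:identities}.

  Suppose that $i$ is in zone 1, $u$ is in zone 3,
  and at least one of them is outside the $h$th block of its zone.
  Write $t=4w$, $i=3(w+\xi)$, and $u=7(w+\zeta)$.
  Then $w\ge L$, both $\xi$ and $\zeta$ are $O(\delta L)$,
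  and $\max(|\xi|,|\zeta|)\ge(G-3)n$.
  Using \eqref{eq:Phi}, the estimate $\mu_t=w+O(n^2/L)$,
  and the second identity of Appendix~\ref{app:identities}, we obtain
  \begin{align*}
    H_t(i,u)
    &=\Phi_1(i)+\Phi_3(u)-\Phi_2(t)-w(u-t)(u-t+i)+O(n^2L)\\
    &=w(9\xi^2-21\xi\zeta+14\zeta^2)+3\xi^3+21\zeta^3+O(n^2L).
  \end{align*}
  The quadratic form is at least $(\xi^2+\zeta^2)/2$, since $8.5\times13.5>10.5^2$.
  For small $\delta$, the cubic terms total at most $L(\xi^2+\zeta^2)/4$ in absolute value.
  Hence $H_t(i,u)\ge(G-3)^2n^2L/4-O(n^2L)$, which is at least $L$ for large $G$.

  It remains to consider the other positions of $i$ and $u$.
  If $u$ is in zone 2, then $u-t=O(\delta L)$,
  while $(u-t)\rho_t(i,u)$ is an average of slopes of $s$ and so is at least $L^2/2$.
  Thus $\rho_t(i,u)\ge3L$ for small $\delta$.
  Otherwise \eqref{eq:zones} gives the following values of $\rho_t(i,u)/L$, up to $O(\delta)$:
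  \begin{equation}\label{eq:table}
    \begin{array}{l|ccc}
      & i=0 & i\text{ in zone 1} & i\text{ in zone 2}\\ \hline
      u\text{ in zone 3} & 15/9 & 18/18 & 22/21\\
      u=K & 115/64 & 118/88 & 122/96
    \end{array}
  \end{equation}
  The entry $18/18$ is the case already treated, and the others exceed $1$.
  We have $\mu_t=(1+O(\delta))L$
  and $H_t=(\rho_t-\mu_t)(u-t)(u-t+i)$,
  where $u-t\ge L$ in the cases in the table.
  So $H_t(i,u)\ge L$ in all the remaining cases.
\end{proof}

Passing to the Pareto frontier loses no information about the sizes in $S$.

\begin{lemma}\label{lem:Pareto}
  For each $r\in S$, both $\alpha_r$ and $\beta_r$ lie in $[0.04,0.06]$,
  and $\beta_{r'}>\beta_r$ for all $r'>r$.
\end{lemma}

\begin{proof}
  Let $t:=K-r$.
  By Lemma~\ref{lem:nodes} and the last part of the preceding proof,
  $\lambda_t=\rho_t(i,u)=(1+O(\delta))L$ for some $i$ in zone 1 and $u$ in zone 3.
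  Since $r=(8+O(\delta))L$, both $\alpha_r$ and $\beta_r$ are $1/20+O(\delta)$.

  Put $m:=u-t$, $v:=m+i$, $\sigma:=s_i+s_u-s_t$, and $a:=s_t-s_{t-1}$.
  For $t'=t-D$ with $i\le t'<t$, the convexity of $s$ gives
  \[
    \frac{(K-t')\rho_{t'}(i,u)}{r\lambda_t}
    \le
    \frac{1+D/r}{1+D/v}\cdot\frac{1+Da/\sigma}{1+D/m}
    <1.
  \]
  Indeed, up to $O(\delta)$ we have $r/L=8$, $v/L=6$, $m/L=3$, and $\sigma/(aL)\ge4$.
  For $t'\le i$, the expression
  \[
    (K-t')\rho_{t'}(t',u)=\frac{s_u}{u}\cdot\frac{K-t'}{u-t'}
  \]
  is increasing in $t'$, and we have just shown that it is below $r\lambda_t$ at $t'=i$.
  Thus $(K-t')\lambda_{t'}<r\lambda_t$ for all $t'<t$.
\end{proof}

\section{Computing convolutions from the frontier}
\label{sec:convolution}

When the blocks are short, \eqref{eq:T} is negligible for $x+y=z$ and large otherwise.
This lets us read min-plus convolutions off the frontier.
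The simultaneous binary search and the splitting into blocks used in this section
are standard (cf.\ \cite{VWW,CMWW}).

\begin{theorem}\label{thm:convolution}
  There is an absolute constant $\Lambda$ with the following property.
  Let $n,J,W,L\in\N$ satisfy
  \[
    L\ge\Lambda\max\bigl(Jn,\,n^2\sqrt W\bigr),
  \]
  and let $K:=12L$.
  Then the min-plus convolutions of $J$ pairs of sequences of length $n$
  with entries in $\{0,\dots,W\}$
  can be found by computing $\lceil\log_2(2W+1)\rceil$ frontiers,
  with $O(K)$ additional time per frontier.
  Each frontier is that of $K$ sorted e-values in $[2,51]$ having $O(\log K)$ binary digits.
  It suffices to know the frontier, or the Pareto frontier,
  to within a factor of $1+1/(640WK^2)$.
\end{theorem}

\begin{proof}
  Let the pairs be $(f_h,g_h)$, $h\in[J]$.
  We will show that, for any thresholds $c_h(z)\in\{0,\dots,2W\}$,
  one frontier decides all the inequalities $(f_h\otimes g_h)(z)\le c_h(z)$.
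  The theorem then follows by running a binary search for all $(h,z)$ in parallel.

  Set $\eta:=L/(20W)$ and $\epsilon:=1/(160WK^2)$,
  and apply the construction to
  \[
    \phi_h:=\eta f_h,\qquad\psi_h:=\eta g_h,\qquad\chi_h:=\eta(c_h+1/2).
  \]
  These sequences take values in $[0,L/8]$ and so are tame.
  In \eqref{eq:T} we have $|q|\le7n^2\le7L/\Lambda$,
  and the absolute value of the last term is at most
  \[
    \frac{11\cdot4n^2\cdot8n\cdot9n}{12L}
    =\frac{264n^4}{L}
    \le\frac{264L}{\Lambda^2W}
    \le\frac{\eta}{4}.
  \]
  Fix $t=4\tau_h+4z$, and let $i=3\tau_h-x$ and $u=7\tau_h+y$.
  If $x+y\ne z$, then $|d|\ge1$, and Lemma~\ref{lem:main} gives
  \[
    H_t(i,u)\ge L/2-7L/\Lambda-\eta/4-L/8\ge\eta/4.
  \]
  If $x+y=z$, it gives
  \[
    \bigl|H_t(i,u)-\eta\bigl(f_h(x)+g_h(y)-c_h(z)-1/2\bigr)\bigr|\le\eta/4.
  \]
  At all other pairs of nodes, $H_t\ge L\ge\eta/4$.

  Consequently, if $(f_h\otimes g_h)(z)\le c_h(z)$,
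  then $H_t\le-\eta/4$ at some pair of nodes $i\le t<u$,
  and otherwise $H_t\ge\eta/4$ at all of them.
  As $\mu_t\le2L$, we have $\eta/(4K^2)\ge\epsilon\mu_t$.
  By Lemma~\ref{lem:nodes},
  $\lambda_t\le(1-\epsilon)\mu_t$ in the first case
  and $\lambda_t\ge(1+\epsilon)\mu_t$ in the second.
  With $r:=K-t$, the two cases give
  \begin{equation}\label{eq:dichotomy}
    \beta_r\ge(1+\epsilon)\alpha_r
    \qquad\text{and}\qquad
    \beta_r\le\alpha_r/(1+\epsilon),
  \end{equation}
  respectively.
  By Lemma~\ref{lem:Pareto}, $\beta_r$ is the value at $r$
  of both the frontier and the Pareto frontier.

  Each $e_k$ and $\alpha_r$ is a ratio of $O(\log K)$-bit integers computable in constant time
  (notice that $W\le K^2$).
  Round the e-values up to multiples of $2^{-b}$, where $b:=\lceil\log_2(4/\epsilon)\rceil$.
  They remain sorted and in $[2,51]$,
  and every average $e_I$, and hence every $\beta_{r'}$,
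  changes by a factor of at most $1+\epsilon/4$.
  The error allowed in the theorem is another factor of $1+\epsilon/4$.
  Since $(1+\epsilon/4)^2<1+\epsilon$,
  comparing the reported value with $\alpha_r$ still separates the cases \eqref{eq:dichotomy}.
\end{proof}

\begin{corollary}\label{cor:exponents}
  Let $\gamma\ge1$.
  Suppose that the frontier, or the Pareto frontier,
  of any $K$ sorted e-values in $[2,51]$ with $O(\log K)$ binary digits
  can be computed in time $O(K^{\gamma})$.
  Then:
  \begin{enumerate}
  \item[(a)]
    the min-plus convolution of two sequences of length $N$ with entries in $\{0,\dots,N\}$
    can be computed in time $O(N^{3\gamma/2}\log N)$;
  \item[(b)]
    for each fixed $\kappa\ge0$, any $\lceil n^{1+\kappa/2}\rceil$ min-plus convolutions
    of sequences of length $n$ with integer entries in $[0,n^{\kappa}]$
    can be computed in time
    \[
      O\bigl(n^{1+(\gamma-1)(2+\kappa/2)}\log n\bigr)
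    \]
    per convolution;
  \item[(c)]
    the Boolean convolution of two sequences of length $N$
    can be computed from a single frontier in time $O(N^{4\gamma/3})$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  For (a), let $n:=\lceil\sqrt N\rceil$ and $W:=2N+1$.
  Pad both sequences to length $n^2$ with the value $W$,
  which cannot take part in any of the required minima,
  and cut each into $n$ pieces of length $n$.
  Theorem~\ref{thm:convolution} convolves all $J:=n^2$ pairs of pieces with $K=O(N^{3/2})$.
  Shifting the results and taking minima costs $O(Jn)$.

  For (b), apply the theorem with $W:=\lceil n^{\kappa}\rceil$ and $K=O(n^{2+\kappa/2})$.

  For (c), encode ``true'' by $0$ and ``false'' by $1$, so that $W=1$
  and an entry of the Boolean convolution is true when that of the min-plus convolution is $0$.
  Pieces of length $\lceil N^{2/3}\rceil$, padded with ones,
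  give $J=O(N^{2/3})$ and $K=O(N^{4/3})$.
\end{proof}

By (a), the best exponent for the frontier
is at least two thirds of the best exponent for min-plus convolution with entries in $\{0,\dots,N\}$.
For example, $\gamma=5/4$ would give the exponent $15/8$ for the latter.
In batches, (b) with $\kappa=1$ gives the exponent $11/6$ already for $\gamma=4/3$.
A frontier algorithm running in time $K^{1+o(1)}$
would bring the cost of a convolution in a batch down to $n^{1+o(1)}$
for every polynomial bound on the entries.

\begin{remark}
  Part (c) is not a hardness result,
  since the fast Fourier transform solves Boolean convolution in nearly linear time.
  It says something about methods.
  The reduction itself only evaluates fixed rational functions,
  and so any frontier algorithm with $\gamma<3/2$
  must supply a truly subquadratic way of computing Boolean convolutions.
  All such ways known to us rely on fast algebraic algorithms.
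\end{remark}

\section{Screening the candidates}
\label{sec:screening}

An obvious way to try to speed up the algorithm of \cite{Vovk}
is to discard most pairs $(r,j)$ in \eqref{eq:beta} using rough information about the e-values,
and to evaluate $e_{r,j}$ only for the rest.
In this section we show, without any assumption, how many pairs may have to be kept.

Given levels $\alpha_r\le1$ for the sizes $r$ in a set $S$,
we call the inequality
\[
  \alpha_r\,e_{r,j}\ge(r-j)/r,
  \qquad r\in S,\quad 0\le j<r,
\]
the \emph{test} $(r,j)$.
By \eqref{eq:beta}, $\alpha^*_r\le\alpha_r$
exactly when all tests with this $r$ are passed.
The proof below makes any one of many nearly tight tests the only one to fail,
in the manner of the adversary arguments of Erickson \cite{Erickson}.

\begin{theorem}\label{thm:screening}
  There is $c>0$ such that, for every sufficiently large multiple $K$ of $12$,
  there are an increasing $e\in[2,51]^K$, a set $S\subseteq[K]$,
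  levels $\alpha_r\in[0.04,0.06]$ for $r\in S$,
  and a set $P$ of at least $cK^{5/3}$ tests with the following properties.
  The sequence $e$ passes all tests.
  For each $(r,j)\in P$ there is an increasing $e'\in[2,51]^K$ satisfying
  \begin{equation}\label{eq:box}
    |e'_k-e_k|\le e_k/K,\quad k\in[K],
  \end{equation}
  that fails the test $(r,j)$ and no other test.
  In particular, for $e'$ the maximum defining $\beta_r$ is attained only at $j$.
\end{theorem}

\begin{proof}
  We use the construction with its set $S$ and reference levels, but with longer blocks:
  $n:=\lfloor L^{2/3}/\Lambda\rfloor$ and $J:=\lfloor L^{1/3}\rfloor$, where $L:=K/12$.
  The test $(K-t,K-u)$ fails if and only if $H_t(i,u)<0$ for some $i\le t$.

  Completing the square in \eqref{eq:T} gives
  \[
    T_{\tau}=\tau\Theta^2/2+\Psi,
    \qquad
    \Theta:=d+q/\tau,
  \]
  where $\tau\Psi$ is a fixed homogeneous polynomial of degree 4 in $(x,y,z)$.
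  On $[0,n]^2\times[0,2n]$ the partial derivatives of $\Psi$ are $O(n^3/L)=O(L/\Lambda^3)$,
  and so at most $L/35$ in absolute value.
  In particular, $|\Psi|\le4nL/35$.
  Let $e$ be given by $\phi_h:=nL/2$, $\psi_h:=0$, and $\chi_h:=0$ for all $h$.
  Then $T_{\tau_h}+\phi_h>0$,
  and $e$ passes all tests by Lemmas~\ref{lem:main} and~\ref{lem:nodes}.

  Now fix $h\in[J]$ and integers $y_0\in[n/4,n/2]$ and $z_0\in[3n/4,n]$.
  Put $\tau:=\tau_h$, $t_0:=4\tau+4z_0$, and $u_0:=7\tau+y_0$.
  The tests $(K-t_0,K-u_0)$ obtained in this way are distinct and form our set $P$;
  their number is $\Omega(Jn^2)=\Omega(K^{5/3})$.
  For large $L$, the sequence $x\mapsto\Theta(x,y_0,z_0)$
  is negative at $x=1$, is positive at $x=n-2$, and has steps of size at most $1.02$.
  So there is $x_0\in\{1,\dots,n-2\}$ at which $|\Theta|\le0.51$,
  and hence $\tau\Theta^2/2\le L/7$.
  Let $T_0:=T_{\tau}(x_0,y_0,z_0)$; then $|T_0|+1\le nL/2$.

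  Define $e'$ by changing the three sequences with this index $h$ to
  \begin{gather*}
    \phi_h(x):=\frac L5|x-x_0|-T_0-1,\\
    \psi_h(y):=\frac L5|y-y_0|,
    \qquad
    \chi_h(z):=-\frac L5|z-z_0|.
  \end{gather*}
  They are tame, and so Lemmas~\ref{lem:sorted} and~\ref{lem:main} apply to $e'$.
  With $i_0:=3\tau-x_0$ we have $H_{t_0}(i_0,u_0)=-1$.
  For any other triple $(x,y,z)$ in the $h$th blocks,
  $D:=|x-x_0|+|y-y_0|+|z-z_0|$ is at least $1$,
  and the corresponding value of $H_t(i,u)$ is at least
  \[
    -1-\frac L7-\frac{LD}{35}+\frac{LD}{5}\ge\frac{L}{35}-1>0.
  \]
  The values within the other blocks are as for $e$,
  and the values at all remaining pairs of nodes are at least $L$.
  Thus $H_{t_0}(i_0,u_0)$ is the only negative value at nodes.
  Since $u_0-1$ and $u_0+1$ are nodes, $u_0$ encloses no index but itself.
  By Lemma~\ref{lem:nodes}, the only test that $e'$ fails is $(K-t_0,K-u_0)$.

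  It remains to check \eqref{eq:box}.
  Within a block, the slopes of $s$ change by at most $L/5$,
  and by \eqref{eq:slopes} they are at least $12L^2/5$.
  Over a gap, at most one endpoint moves, and it moves by at most $2nL$.
  So the slope changes by at most $2L/G$, and it is at least $L^2/2$.
  For $G\ge48$, the relative change is at most $1/(12L)=1/K$ in both cases.
\end{proof}

Any list of pairs $(r,j)$ that contains a maximizer in \eqref{eq:beta}
for every $r$ and every increasing $e'$ satisfying \eqref{eq:box}
must therefore contain $P$.
Carrying out the tests adaptively does not help either.

\begin{corollary}\label{cor:tests}
  Consider a procedure that is given $e$, $S$, and $(\alpha_r)$ from Theorem~\ref{thm:screening}
  and has to decide whether an unknown increasing $e'$ satisfying \eqref{eq:box}
  has $\alpha^*_r\le\alpha_r$ for all $r\in S$.
  Suppose that all it learns about $e'$ is whether the tests it chooses are passed.
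  If its probability of error is at most $1/3$ on every input,
  it carries out at least $cK^{5/3}/3$ tests in the worst case.
\end{corollary}

\begin{proof}
  Suppose that it never carries out more than $Q$ tests.
  On the input $e$, some test in $P$ is carried out with probability at most $Q/|P|$.
  Unless this happens, the runs on $e$ and on the corresponding $e'$ coincide
  (for the same internal randomness).
  Their answers must differ with probability at least $1/3$, and so $Q\ge|P|/3$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The frontier of the closed eBH procedure is determined by one convex sequence,
but it can encode arbitrary min-plus convolutions with bounded integer entries.
An algorithm for it with exponent $5/4$
would improve on the convolution algorithms that we know of,
and no screening of the candidates at relative accuracy $1/K$
can always leave $o(K^{5/3})$ of them.

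Neither result is an unconditional bound on the running time of general algorithms.
Theorem~\ref{thm:convolution} is a reduction,
and Corollary~\ref{cor:tests} does not cover procedures that use the exact values of $e_{r,j}$.
We do not claim that our exponents are optimal.
Both results also concern high precision and many sizes $r$ at once.
They leave open the cost of finding one largest rejection set at a given level,
or one optimal rejection set for a given utility function.

\begin{thebibliography}{99}

\bibitem{AV}
J.~Alman and V.~Vassilevska Williams.
Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs.
arXiv:2610.06783, 2026.

\bibitem{CIMY}
T.~M. Chan, R.~Itakura, Z.~Ma, and Y.~Yu.
3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$,
and real 3SUM/APSP derandomized.
arXiv:2610.42012, 2026.

\bibitem{CVX}
T.~M. Chan, V.~Vassilevska Williams, and Y.~Xu.
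Fredman's trick meets dominance product:
Fine-grained complexity of unweighted APSP, 3SUM counting, and more.
In \emph{Proceedings of STOC}, 2023.

\bibitem{CMWW}
M.~Cygan, M.~Mucha, K.~W\c{e}grzycki, and M.~W{\l}odarczyk.
On problems equivalent to $(\min,+)$-convolution.
\emph{ACM Transactions on Algorithms}, 15(1), 2019.

\bibitem{Erickson}
J.~Erickson.
Lower bounds for linear satisfiability problems.
\emph{Chicago Journal of Theoretical Computer Science}, 1999(8).

\bibitem{FJX}
N.~Fischer, C.~Jin, and Y.~Xu.
Min-plus convolution lower bounds via a higher-order BSG theorem.
arXiv:2610.10354, 2026.

\bibitem{HMS}
M.~Hajiaghayi, D.~Mittal, and S.~Seddighin.
Barely monotone $(\min,+)$-convolution in truly subquadratic time.
arXiv:2610.10503, 2026.

\bibitem{KPS}
M.~K\"unnemann, R.~Paturi, and S.~Schneider.
On the fine-grained complexity of one-dimensional dynamic programming.
In \emph{Proceedings of ICALP}, 2017.

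\bibitem{MKG}
R.~J. Meijer, T.~J.~P. Krebs, and J.~J. Goeman.
Hommel's procedure in linear time.
\emph{Biometrical Journal}, 61:73--82, 2019.

\bibitem{VWW}
V.~Vassilevska Williams and R.~R. Williams.
Subcubic equivalences between path, matrix, and triangle problems.
\emph{Journal of the ACM}, 65(5), 2018.

\bibitem{Vovk}
V.~Vovk.
Tuning the false discovery rate in the closed eBH procedure.
arXiv:2611.28708, 2026.

\bibitem{VW}
V.~Vovk and R.~Wang.
Confidence and discoveries with e-values.
\emph{Statistical Science}, 38:329--354, 2023.

\bibitem{WR}
R.~Wang and A.~Ramdas.
False discovery rate control with e-values.
\emph{Journal of the Royal Statistical Society B}, 84:822--852, 2022.

\bibitem{Xu}
Z.~Xu, A.~Solari, L.~Fischer, R.~de Heide, A.~Ramdas, and J.~Goeman.
Bringing closure to false discovery rate control: A general principle for multiple testing.
arXiv:2509.02517, version of July 2026.

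\bibitem{3SUM}
3SUM in $O(n^{1.921})$ time via selected-entries subset convolution.
arXiv:2612.10907, 2026.

\end{thebibliography}

\appendix

\section{Two algebraic identities}
\label{app:identities}

Here we verify the two identities used in the proof of Lemma~\ref{lem:main}.
For the first, let $i=3\tau-x$, $u=7\tau+y$, and $t=4\tau+4z$.
Then $(u-t)(u-t+i)=18\tau^2+\ell\tau+p$, where
\begin{align*}
  \ell&:=9y-3x-36z,\\
  p&:=(y-4z)(y-x-4z)=y^2-xy+4xz-8yz+16z^2.
\end{align*}
In the expression
\[
  A_{\tau}(x)+B_{\tau}(y)-C_{\tau}(z)
  -\Bigl(\tau+z+\frac{11z^2}{12\tau}\Bigr)(18\tau^2+\ell\tau+p)
\]
the coefficients of the powers of $\tau$ are
\begin{align*}
  \tau^3:\quad&3+21-6-18=0,\\
  \tau^2:\quad&(-3x+9y-18z)-(\ell+18z)=0,\\
  \tau^1:\quad&\tfrac12x^2+\tfrac32y^2-3z^2-\bigl(p+z\ell+\tfrac{33}{2}z^2\bigr)=\tfrac12d^2,\\
  \tau^0:\quad&\tfrac23(x^3+y^3)-\tfrac{197}{12}z^3-\bigl(zp+\tfrac{11}{12}z^2\ell\bigr)\\
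  &\quad=\tfrac23(x^3+y^3)+xyz-y^2z-\tfrac54xz^2-\tfrac14yz^2+\tfrac{7}{12}z^3=dq,\\
  \tau^{-1}:\quad&-\tfrac{11}{12}z^2p.
\end{align*}
This gives \eqref{eq:T}.

For the second, let $t=4w$, $i=3(w+\xi)$, and $u=7(w+\zeta)$.
Then
\begin{align*}
  \Phi_1(i)+\Phi_3(u)-\Phi_2(t)
  &=18w^3+w^2(9\xi+63\zeta)+w(9\xi^2+63\zeta^2)\\
  &\qquad+3\xi^3+21\zeta^3,\\
  w(u-t)(u-t+i)
  &=18w^3+w^2(9\xi+63\zeta)+w(21\xi\zeta+49\zeta^2),
\end{align*}
and the difference is $w(9\xi^2-21\xi\zeta+14\zeta^2)+3\xi^3+21\zeta^3$.

\end{document}
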